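\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\BCS}{\mathrm{BCS}}
\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}

\title{A simple proof for similarity preserving compression\\ of sparse binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large collections of sparse binary vectors are cheaper to store and search once they have been shortened. Kulkarni and Pratap do this by hashing the coordinates into buckets and keeping one parity bit per bucket. Their main theorem concerns $n$ vectors with at most $\psi$ ones each. It separates Hamming distance below $r$ from distance at least $(1+\epsilon)r$, with no false negatives, using $O(\psi^2)$ bits when $\epsilon r>3\log n$ and $O(\psi^2\log^2 n)$ bits otherwise. Their proof classifies the buckets and counts pairings of coordinates.

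We give a proof of a few lines, with the same constants and no enumeration. The compressed vector is built by random bit flips. Whatever has happened so far, the chance that some later flip erases a one is at most $1/4$, so $j$ erasures have probability at most $4^{-j}$. The guarantee for Inner product follows from the same fact. For small $\epsilon r$, the original proof replicates the coordinates and thereby rescales distances. We put this scale into the statement, and show that no scheme can do without it. We also give a tighter analysis that needs no sparsity assumption.
\end{abstract}

\section{Introduction}
Documents, shopping baskets and user profiles are often recorded as binary vectors with a huge number of coordinates and very few ones. A compression of such data is useful for search if near pairs can still be told from far pairs afterwards. It is especially convenient if the output is again binary, and if a near pair is never reported as far. This paper is about one scheme with these properties, and about why it works.

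\subsection{Examples of compression by parities}
\begin{itemize}
\item Kushilevitz, Ostrovsky and Rabani~\cite{KOR} use \textbf{parities of random subsets} of the coordinates for approximate nearest neighbor search. Their error is two-sided.
\item Huang, Shi, Zhang and Zhu~\cite{HSZZ} use \textbf{parities of the parts of a random partition} in a communication protocol for Hamming distance. They take quadratically many parts and obtain constant error from the birthday bound.
\item Mitzenmacher, Pagh and Pham~\cite{MPP} hash the elements of a set into buckets and record which buckets are odd. They use this \textbf{Odd Sketch} to estimate Jaccard similarity.
\item Kulkarni and Pratap~\cite{KP} study the same map as the \textbf{Binary Compression Scheme} ($\BCS$), and give guarantees for all pairs in a sparse dataset.
\end{itemize}

\subsection{Our focus: the theorem of Kulkarni and Pratap}
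Our subject is the main theorem of~\cite{KP}, its Theorem~1 on Hamming distance. We also treat its companions for binary data, Theorems~2 and~3 there. The real-valued scheme of~\cite{KP} is a different construction and is not considered here.

\subsection{Shortcomings of the earlier analysis}
The only proof of the theorem that we know is the one in~\cite[Section~3]{KP}, repeated in~\cite[Section~2]{PSK}. It marks the input positions that are ``active'' for a pair of vectors, and sorts the buckets into ``pure'' and ``corrupted''. It then counts the ways to form $\epsilon r/2$ disjoint pairs of active positions, takes a union bound over these pairings, and evaluates the result separately in the two ranges of $\epsilon r$. Three points need attention.
\begin{itemize}
\item \textbf{Buckets versus error.} The number of corrupted buckets does not bound the error. One bucket holding four differing positions lowers the distance by four, so the argument must be read as a count of colliding pairs.
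\item \textbf{Small gaps.} The calculation for $\epsilon r<3\log n$ tacitly uses $\epsilon r\ge1$.
\item \textbf{Scale.} In that range the proof copies every coordinate $3\log n$ times before hashing, which multiplies distances by $3\log n$. The printed statement omits this factor.
\end{itemize}

\subsection{Our contribution}
Write $\BCS_k$ for the scheme that makes $k$ copies of every coordinate, sends each copy to one of $N$ buckets at random, and outputs the parities of the buckets (Definition~\ref{def:bcs}). The image of $\bu$ is denoted $\bu'$. Throughout, $U\subseteq\{0,1\}^d$ is a set of $n\ge2$ vectors with at most $\psi$ ones each, $r$ is a positive integer, and $\epsilon>0$. The main theorem reads as follows.

\begin{restatable}{theorem}{thmHam}\label{thm:ham}
Let $k=1$ if $\epsilon r\ge3\log n$, and $k=\lceil3\log n\rceil$ otherwise. Compress $U$ by $\BCS_k$ with $N=16k^2\psi^2$, which is $O(\psi^2)$ in the first case and $O(\psi^2\log^2n)$ in the second. Then for all $\bu,\bv\in U$,
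\begin{itemize}
\item if $\dH(\bu,\bv)<r$, then $\Pr[\dH(\bu',\bv')<kr]=1$;
\item if $\dH(\bu,\bv)\ge(1+\epsilon)r$, then $\Pr[\dH(\bu',\bv')<kr]\le1/n^3$.
\end{itemize}
In particular, the probability that any pair of the second kind has $\dH(\bu',\bv')<kr$ is less than $1/n$.
\end{restatable}

\begin{rem}
Up to rounding, the scheme, the number of copies and the lengths $16\psi^2$ and $144\psi^2\log^2n$ are those of the proof in~\cite{KP}. In the first case the threshold is $r$, as printed there. In the second case it is $kr$, as that proof requires. With the threshold left at $r$, the second case is false for every compression scheme (Proposition~\ref{prop:scale}).
\end{rem}

The lemma behind Theorem~\ref{thm:ham} also handles Inner product.

\begin{restatable}{theorem}{thmIP}\label{thm:ip}
Compress $U$ by $\BCS_k$ with $N=16k^2\psi^2$. Each of the following holds with probability at least $1-1/n$, simultaneously for all $\bu,\bv\in U$.
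\begin{itemize}
\item If $\epsilon r\ge3\log n$ and $k=1$, then $|\IP(\bu',\bv')-\IP(\bu,\bv)|<\epsilon r$. Thus every Inner product of size at least $r$ is preserved within a factor $1\pm\epsilon$.
\item If $k=\lceil6\log n\rceil$, so that $N=O(\psi^2\log^2n)$, then $\IP(\bu,\bv)$ is exactly the integer nearest to $\IP(\bu',\bv')/k$.
\end{itemize}
\end{restatable}

\begin{rem}
Theorem~2 of~\cite{KP} claims the factor $1\pm\epsilon$ however small the Inner product is. That cannot hold as printed. Under $\BCS_1$, two distinct unit vectors acquire Inner product $1$ with probability $1/N$, which exceeds $1/n$ whenever $N<n$.
\end{rem}

The next result is a supplement, and the two theorems above do not depend on it.

\begin{restatable}{theorem}{thmTight}\label{thm:tight}
Let $r,g,k$ be positive integers and let $N\ge44k(r+g)^2/g$. If $\bu,\bv\in\{0,1\}^d$, of any sparsity, satisfy $\dH(\bu,\bv)\ge r+g$, then under $\BCS_k$
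\[
\Pr[\dH(\bu',\bv')<kr]\le4^{-\lceil kg/2\rceil}.
\]
\end{restatable}

\begin{rem}
Taking $g=\lceil\epsilon r\rceil$ and $k=\lceil(3\log n)/g\rceil$ gives the conclusions of Theorem~\ref{thm:ham} with $N=O(r/\epsilon+\epsilon^{-2}\log n)$ for $\epsilon\le1$. For any $\epsilon$, the set $U$ contains a far pair only if $r+g\le2\psi$, so the two lengths in Theorem~\ref{thm:ham} improve to $O(\psi^2/\log n)$ and $O(\psi^2\log n)$.
\end{rem}

\subsection{Comparison with previous work}
Our proof of Theorem~\ref{thm:ham} follows one vector, $\bu\oplus\bv$, and one quantity, which is exactly half the error. So there are no positions or buckets to classify, and no step from bad buckets to distances. The count of pairings is replaced by the inequality $m\cdot m/N\le1/4$, and one line covers both ranges of $\epsilon r$. No binomial coefficient, moment or concentration inequality appears. By comparison, later analyses of related sketches~\cite{PBR,BPV} go through the Azuma--Hoeffding or McDiarmid inequality. They allow shorter sketches, but their additive error has order $\sqrt{\psi\log n}$, which is too large to yield Theorem~\ref{thm:ham}.

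The ingredients are classical. Passing to $\bu\oplus\bv$ and treating its ones as balls thrown into bins is done in~\cite{HSZZ,MPP}, and the process of random flips is the Ehrenfest urn. The closest argument is the birthday bound in~\cite[Fact~1]{HSZZ}, which excludes the first collision with constant probability. Our observation is that restarting this bound proves the whole theorem. Restarting is itself a standard way to obtain geometric tails, and successive collision times are studied in depth in~\cite{AGK}.

For Theorem~\ref{thm:tight} we borrow the union bound over repeated neighbors from the usual proof that random graphs expand~\cite[Chapter~4]{Vadhan}. Independence from sparsity is not new in itself. It holds in~\cite{KOR} with two-sided error, and Ahle~\cite{Ahle} uses parities of buckets in a dimension reduction without false negatives.

\subsection*{Organization of the paper}
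Section~\ref{sec:background} fixes notation. Section~\ref{sec:proof} proves Theorems~\ref{thm:ham} and~\ref{thm:ip}, and its two subsections give the tighter analysis and the need for scaling. Section~\ref{sec:conclusion} closes with open questions.

\section{Background}\label{sec:background}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$N$ & number of buckets, that is, the compression length\\
\hline
$k$ & number of copies made of each coordinate\\
\hline
$|\bu|$ & weight (number of ones) of $\bu$\\
\hline
$\bu\oplus\bv$ & coordinatewise sum modulo $2$\\
\hline
$\be_i$ & $i$-th unit vector\\
\hline
$\log$ & logarithm to base $2$\\
\hline
\end{tabular}
\end{center}

\paragraph{Probability background} We need only the union bound and the definition of conditional probability.

\paragraph{Similarity measures} Hamming distance and Inner product of binary vectors are both determined by weights:
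\begin{equation}\label{eq:weights}
\dH(\bu,\bv)=|\bu\oplus\bv|,\qquad 2\,\IP(\bu,\bv)=|\bu|+|\bv|-|\bu\oplus\bv|.
\end{equation}

\section{A simple analysis of the compression scheme for sparse binary data}\label{sec:proof}

\begin{definition}[$\BCS_k$, following~\cite{KP}]\label{def:bcs}
For $1\le i\le d$ and $1\le c\le k$, choose buckets $b(i,c)\in\{1,\dots,N\}$ independently and uniformly. The image of $\bu\in\{0,1\}^d$ is the vector $\bu'\in\{0,1\}^N$ with
\[
\bu'[j]=\sum_{(i,c)\,:\,b(i,c)=j}\bu[i]\pmod2.
\]
\end{definition}

Define the \emph{loss} of a vector $\bw$ as $L(\bw)=k|\bw|-|\bw'|$. Since $(\bu\oplus\bv)'=\bu'\oplus\bv'$, we have
\begin{equation}\label{eq:loss}
\dH(\bu',\bv')=k\,\dH(\bu,\bv)-L(\bu\oplus\bv).
\end{equation}

\paragraph{Some intuition} With quadratically many buckets, even one collision is unlikely. After a collision the remaining choices are still fresh, so a further one is unlikely for the same reason.

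\begin{lem}\label{lem:loss}
Always $L(\bw)\ge0$. If $|\bw|\le2\psi$ and $N\ge16k^2\psi^2$, then $\Pr[L(\bw)\ge t]\le2^{-t}$ for every real $t\ge0$.
\end{lem}

\begin{proof}
Build $\bw'$ from the zero vector by inserting the $m=k|\bw|$ copies of the ones of $\bw$ in a fixed order. Each insertion flips an independent, uniformly random bit. Call a flip an \emph{erasure} if it turns a $1$ into a $0$. An erasure lowers the weight by one and any other flip raises it by one, so $L(\bw)$ is twice the number of erasures.

The vector never has more than $m$ ones, so each flip is an erasure with probability at most $m/N$, whatever the earlier flips were. Hence, given any initial sequence of flips, the probability that an erasure is still to come is at most $m\cdot m/N\le1/4$. Apply this at the start, and then to each initial sequence that ends with the first erasure, the second erasure, and so on. It follows that $j$ or more erasures occur with probability at most $4^{-j}$. Take $j=\lceil t/2\rceil$.
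\end{proof}

\thmHam*

\begin{proof}
The first item follows from~\eqref{eq:loss} and $L\ge0$. In the second, $\dH(\bu,\bv)-r$ is an integer that is at least $\epsilon r>0$. So by~\eqref{eq:loss}, the event $\dH(\bu',\bv')<kr$ forces
\[
L(\bu\oplus\bv)>k\max\{\epsilon r,1\}\ge3\log n.
\]
As $|\bu\oplus\bv|\le2\psi$, this has probability at most $1/n^3$ by Lemma~\ref{lem:loss}. There are fewer than $n^2$ pairs, which gives the last sentence.
\end{proof}

This completes the proof of the main theorem. We turn to Inner product.

\thmIP*

\begin{proof}
Put $t=\epsilon r$ for the first item and $t=k/2$ for the second, so that $t\ge3\log n$. Apply Lemma~\ref{lem:loss} to the $n$ vectors of $U$ and to the $\binom n2$ sums of two distinct ones. These are at most $n^2$ vectors, so with probability at least $1-1/n$ all their losses lie in $[0,t)$. So does $L(\mathbf 0)=0$. By~\eqref{eq:weights},
\[
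\IP(\bu',\bv')-k\,\IP(\bu,\bv)=\tfrac12\bigl(L(\bu\oplus\bv)-L(\bu)-L(\bv)\bigr),
\]
and the right side then has absolute value less than $t$. Dividing by $k$ gives both items.
\end{proof}

\subsection{A tighter analysis without sparsity}
Sparsity served only to limit the number of flips. We can dispense with it by watching only the last few flips, because a vector that ends with small weight had small weight shortly before the end.

\thmTight*

\begin{proof}
Let $M=k(r+g)$ and $j=\lceil kg/2\rceil$. Build $(\bu\oplus\bv)'$ by flips as in Lemma~\ref{lem:loss}. There are at least $M$ flips. Call one of the last $M$ \emph{bad} if it is an erasure and the weight just before it is at most $2M$. Each is bad with probability at most $2M/N$, whatever the earlier flips were.

Suppose the final weight is less than $kr$. Then the weight stays below $kr+M\le2M$ during the last $M$ flips, so all erasures among them are bad. If there are $s$ of these, the final weight is at least $M-2s$. Thus $s>kg/2$, and so $s\ge j$. A union bound over the sets of $j$ flips shows that this has probability at most
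\[
\binom Mj\Bigl(\frac{2M}N\Bigr)^j\le\Bigl(\frac{2eM^2}{jN}\Bigr)^j\le\Bigl(\frac{4ek(r+g)^2}{gN}\Bigr)^j\le\Bigl(\frac e{11}\Bigr)^j\le4^{-j}.\qedhere
\]
\end{proof}

\begin{rem}
Theorem~3 of~\cite{KP} states that for $N=O(r^2)$, near pairs stay near and $\dH(\bu,\bv)\ge4r$ implies $\E[\dH(\bu',\bv')]>2r$. The first part is again $L\ge0$. For the second, use Theorem~\ref{thm:tight} with threshold $3r$, gap $r$ and $k=1$. It gives $\E[\dH(\bu',\bv')]\ge\frac34\cdot3r>2r$ as soon as $N\ge704r$.
\end{rem}

\subsection{Why the threshold must be scaled}
We finally show that the factor $k$ cannot be dropped from the second case of Theorem~\ref{thm:ham}, even by changing the scheme. The example has $\psi=r=2$ and $\epsilon=1/2$, for which the length should be $O(\log^2n)$.

\begin{proposition}\label{prop:scale}
Let $d\ge3$, and let $U$ consist of all $n=1+d+\binom d2$ vectors of weight at most $2$. Suppose that a random map $f:U\to\{0,1\}^N$ satisfies, for all $\bu,\bv\in U$,
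\begin{itemize}
\item if $\dH(\bu,\bv)<2$, then $\Pr[\dH(f(\bu),f(\bv))<2]=1$;
\item if $\dH(\bu,\bv)\ge3$, then $\Pr[\dH(f(\bu),f(\bv))<2]<1/n$.
\end{itemize}
Then $N\ge d-1=\Omega(\sqrt n)$.
\end{proposition}

\begin{proof}
With probability $1$, the points $f(\be_1),\dots,f(\be_d)$ lie in the ball of radius $1$ around $f(\mathbf 0)$, which has $N+1$ elements. If $N+1<d$, two of them coincide. Hence some fixed $i\ne j$ satisfy
\[
\Pr[f(\be_i)=f(\be_j)]\ge1\Big/\binom d2>\frac1n.
\]
Fix $l\notin\{i,j\}$. With probability $1$, the point $f(\be_i\oplus\be_l)$ is within distance $1$ of $f(\be_i)$. It is therefore within distance $1$ of $f(\be_j)$ with probability greater than $1/n$. This contradicts the second item, since $\dH(\be_i\oplus\be_l,\be_j)=3$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}
The guarantee of Kulkarni and Pratap rests on two facts: the error is twice the number of erasures, and each further erasure has probability at most $1/4$. The same facts control Inner product, and restricting attention to the last flips removes the role of sparsity for Hamming distance. We leave two questions. Our argument uses fully independent buckets, so how short a random seed suffices for the same guarantee? And is the length $O(r/\epsilon+\epsilon^{-2}\log n)$ optimal for $\BCS_k$ over the whole range of parameters?

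\end{document}
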